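\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\ol}{\overline}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks

\title{State bounds for positive coupled differential-difference equations that are optimal up to an explicit factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
This paper studies componentwise state bounds for stable linear positive coupled differential-difference equations (CDDEs) whose initial values, disturbances and continuous time-varying delays are known only through upper bounds. First, we show that an equation with maxima gives the smallest invariant time-varying bound. This bound never exceeds that of Nam and Luu, and it is exact when every scalar equation has its own delay. Next, for shared delays, we prove a converse estimate. If the initial bounds dominate the ultimate bound, the transient part of our bound is at most $K$ times that of \emph{any} nonincreasing bound, in every component and at every time. The factor $K$ is explicit and depends only on the system matrices. Under the same condition we find the exact order $t^{\nu-1}e^{-\alpha t}$ of the transient in each component of the smallest nonincreasing bound. For arbitrary initial bounds, the full bounds compare with factor $K+1$. Finally, a two-parameter family shows that $K$ is sharp up to an absolute constant, and, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method achieves a factor independent of the system. A numerical example illustrates the results.

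\section{Introduction}
Coupled differential-difference equations (CDDEs) model neutral systems, singular systems and propagation phenomena. When they are positive, their stability can be studied by comparing solutions. Shen and Zheng \cite{SZ} proved in this way that bounded time-varying delays do not affect stability. Unbounded and multiple delays were treated in \cite{PNT,DDGM}, and mixed fractional orders in \cite{TT}. The speed of convergence does depend on the delays. Optimized exponential rates for positive delay systems were obtained in \cite{FCJ}. For homogeneous CDDEs, Cui et al.\ \cite{Cui} gave necessary and sufficient conditions for exponential stability which also bound the decay rate.

Under persistent disturbances, one looks for bounds on the state. One approach uses Lyapunov functions and linear matrix inequalities \cite{FS,FL}. A second uses Metzler matrices and gives componentwise bounds \cite{HS,NTP,NTNT}. Following the second approach, Nam and Luu \cite{NL} asked for decreasing componentwise bounds of positive CDDEs that are as small as possible. Their main result \cite[Theorem 3]{NL} identifies the smallest ultimate bound $z_*$ and bounds the state by $z_*$ plus a geometrically decreasing staircase.

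That bound has the optimal limit, but its transient part can be too large by a factor that grows exponentially in time (Section 4). Optimizing the rate does not settle the problem: components may decay at different rates, polynomial factors may occur, and a rate says nothing about amplitude. To our knowledge, no earlier result compares a state bound with the smallest one, uniformly in time, in the delay bound and in the data. We do so in three steps: (i) we find the smallest invariant bound (Theorem \ref{t1}); (ii) without disturbances, we construct delays which show that no nonincreasing bound improves on it by more than an explicit factor (Theorem \ref{t2}); (iii) we add disturbances and determine the decay order (Theorem \ref{t3}, the main result). The optimality statements about the transient part assume that the initial bounds dominate $z_*$, which is the case to which the proof in \cite{NL} reduces. Theorem \ref{t4} limits further improvement.

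Equations with maxima are classical comparison systems \cite{Hal,BH}. What we add is the minimality of the resulting bound and, above all, the converse estimate. The shift by $z_*$ is taken from \cite{NL}, and the monotonicity argument for constant delays from \cite{SZ}.

Section 2 states the problem and the tools. Section 3 contains the main results, Section 4 an example, and Section 5 the conclusion.

\section{Problem statement and preliminaries}
\noindent\emph{Notations:}
The relations $\preceq$, $\prec$, suprema, absolute values and positive parts $(\cdot)_+$ are entrywise. A stacked column vector is written $(x,y)$. A matrix is Metzler if its off-diagonal entries are nonnegative; $s(\cdot)$ is the spectral abscissa and $\rho(\cdot)$ the spectral radius. We put $u^\downarrow(t)=\sup_{s\ge t}u(s)$. We write $u\asymp v$ if $u/v$ lies between two positive constants for all large $t$.\\

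Consider, for $t\ge0$, the system
\begin{equation}\label{sys}
\begin{split}
\dot x(t)&=Ax(t)+By(t-h_1(t))+\omega(t),\\
y(t)&=Cx(t)+Dy(t-h_2(t))+d(t),
\end{split}
\end{equation}
with state $z=(x,y)\in\mathbb R^{n+m}$, where $x(0)=\psi$ and $y=\phi$ on $[-h,0)$, $h>0$. Delays and data are \emph{admissible} if $h_1,h_2$ are continuous with values in $[0,h]$, the functions $\phi,\omega,d$ are Borel, and
\[
0\preceq\psi\preceq\ol\psi,\quad 0\preceq\phi(\cdot)\preceq\ol\phi,\quad
0\preceq\omega(\cdot)\preceq\ol\omega,\quad 0\preceq d(\cdot)\preceq\ol d .
\]
Put $\ol z=(\ol\psi,\ol\phi)$. Throughout, we make the assumptions of \cite[Theorem 3]{NL}:
\begin{equation}\label{ass}
A\text{ is Metzler},\quad B,C,D\succeq0,\quad \rho(D)<1,\quad s\big(A+B(I-D)^{-1}C\big)<0 .
\end{equation}
Set
\begin{gather*}
F=(I-D)^{-1},\quad L=FC,\quad M=A+BL,\quad G=-M^{-1},\quad a=\max_i(-A_{ii}),\\
R=D+C(-A)^{-1}B,\qquad
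H(\alpha)=\begin{bmatrix}A+\alpha I&e^{\alpha h}B\\ C&e^{\alpha h}D-I\end{bmatrix}.
\end{gather*}

Let $E(t)$ be the supremum of $z(t)$ over all admissible delays and data. A \emph{state bound} is a function $U\succeq E$ on $[0,\infty)$. Thus $E$ is the smallest state bound and $E^\downarrow$ is the smallest nonincreasing one. Our objective is to estimate them from both sides.

\begin{definition}
Let $U=(U_x,U_y)$ be nonnegative, locally bounded and right-continuous, with $U_x$ defined on $[0,\infty)$ and $U_y$ on $[-h,\infty)$. It is an \emph{invariant bound} if:

(a) $U_x(0)\succeq\ol\psi$ and $U_y\succeq\ol\phi$ on $[-h,0)$;

(b) for every $t_0\ge0$ and all admissible delays and disturbances, a solution started at $t_0$ with $0\preceq x(t_0)\preceq U_x(t_0)$ and $0\preceq y\preceq U_y$ on $[t_0-h,t_0)$ satisfies $z\preceq U$ on $[t_0,\infty)$.
\end{definition}
This is the time-varying form of an invariant box. We need three lemmas.

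\begin{lemma}[{\cite{BP}; \cite[Lemmas 1 and 3]{NL}}]\label{l1}
Under \eqref{ass}, $s(A)<0$, $s(H(0))<0$ and $\rho(R)<1$. The matrices $-A^{-1}$, $-H(0)^{-1}$, $F$ and $G$ are nonnegative.
\end{lemma}

In particular $a>0$. Since $A+aI$ and $M+aI$ are nonnegative,
\begin{equation}\label{low}
e^{At}\succeq e^{-at}I\quad(t\ge0),\qquad G=\int_0^\infty e^{M\tau}d\tau\succeq a^{-1}I .
\end{equation}

We treat three systems at once, in the form
\begin{equation}\label{int}
\begin{split}
x(t)&=e^{At}\psi+\int_0^te^{A(t-s)}\big(\mathcal By(s)+\omega(s)\big)ds,\\
y(t)&=Cx(t)+\mathcal Dy(t)+d(t)\quad(t\ge0),\qquad y=\phi\ \text{ on }[-h,0).
\end{split}
\end{equation}
With \emph{shared delays}, $\mathcal By$ and $\mathcal Dy$ are the delayed terms of \eqref{sys}. With \emph{separate delays}, each of the $n+m$ rows has its own delay. In the two lemmas below, delays may be any Borel functions with values in $[0,h]$. In the \emph{system with maxima},
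\begin{equation}\label{max}
\mathcal By(t)=\sup_{t-h\le s\le t}\big(By(s)\big),\qquad
\mathcal Dy(t)=\sup_{t-h\le s\le t}\big(Dy(s)\big).
\end{equation}
These are Borel when $y$ is, because the supremum over $(t-h,t)$ is lower semicontinuous in $t$. A locally bounded Borel pair is a \emph{subsolution} (\emph{supersolution}) if it satisfies \eqref{int} with every equality replaced by $\preceq$ (by $\succeq$). As $e^{At}\succeq0$, a differential inequality for $x$ implies the corresponding integral one.

\begin{lemma}\label{l2}
In each of the three cases, let the data be bounded and Borel, of any sign. Then \eqref{int} has a unique locally bounded Borel solution. Its supremum norm is at most a constant, independent of the delays, times that of the data. Every subsolution lies below every supersolution. In the case \eqref{max} with constant data, the solution is right-continuous.
\end{lemma}
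\begin{proof}
Let $(x,y)$ be a subsolution and $(\tilde x,\tilde y)$ a supersolution. Let $e_x,e_y$ be the suprema of $(x-\tilde x)_+$ and $(y-\tilde y)_+$ up to a finite time. Then
\begin{equation}\label{gain}
e_x\preceq(-A)^{-1}Be_y,\qquad e_y\preceq Ce_x+De_y .
\end{equation}
Hence $e_y\preceq R^ke_y\to0$, so $e_y=0$ and $e_x=0$. This proves comparison and uniqueness.

Choose $u\succ0$ with $Ru\prec u$. After $x$ is eliminated, the same estimates show that \eqref{int} is a fixed point problem for a contraction on bounded Borel functions $y$, in the norm $\sup_t\max_j|y_j(t)|/u_j$. The contraction constant is independent of the delays. This gives existence and the norm bound. In the case \eqref{max} with constant data, the contraction preserves the closed subspace of right-continuous functions.
\end{proof}

\begin{lemma}\label{l3}
Let $z$ solve \eqref{int} with shared or separate Borel delays, and let $T\ge0$. There are continuous delays of the same type, with values in $[0,h]$, whose solutions $z^j$ for the same data satisfy $z^j(T)\to z(T)$.
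\end{lemma}
\begin{proof}
Each delay $\theta$ defines a self-map $g$ of $[-h,T]$, equal to $s-\theta(s)$ for $s\ge0$ and to $s$ for $s<0$. Take Lebesgue measure plus a unit mass at $T$, and form its images under all finite compositions of these maps, including the identity. Let $\mu$ be their sum with summable positive weights. If a Borel set is $\mu$-null, so is its preimage under each $g$.

By Lusin's theorem there are continuous delays, with values in $[0,h]$, that agree with the given ones on $[0,T]$ outside a set of $\mu$-measure at most $2^{-j}$. By the Borel--Cantelli lemma, at $\mu$-almost every point of $[0,T]$ they agree for all large $j$.

Let $e_x$ be the supremum on $[0,T]$ of $\limsup_j|x^j-x|$, and let $e_y$ be the $\mu$-essential supremum of $\limsup_j|y^j-y|$. Both are finite by Lemma \ref{l2}. If $g^j$ denotes the approximation of $g$, then
\[
\limsup_j|y^j(g^j(s))-y(g(s))|\preceq e_y\qquad\text{for $\mu$-almost every }s\in[0,T].
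\]
The reverse Fatou lemma now gives \eqref{gain}, so $e_x$ and $e_y$ vanish. Since $\mu(\{T\})>0$, the claim follows.
\end{proof}

\section{Main results}
\subsection{The smallest invariant bound}
Let $Z=(X,Y)$ be the solution of
\begin{equation}\label{Z}
\begin{split}
\dot X(t)&=AX(t)+\sup_{t-h\le s\le t}\big(BY(s)\big)+\ol\omega,\qquad X(0)=\ol\psi,\\
Y(t)&=CX(t)+\sup_{t-h\le s\le t}\big(DY(s)\big)+\ol d,\qquad Y=\ol\phi\ \text{ on }[-h,0).
\end{split}
\end{equation}

\begin{theorem}\label{t1}
Assume \eqref{ass}.

(i) $Z$ is the smallest invariant bound of system \eqref{sys}. In particular, $E\preceq Z$.

(ii) $Z(t)$ is the supremum of $z(t)$ over admissible data and separate continuous delays with values in $[0,h]$.

(iii) $Z=E$ if $B$ and $D$ have rank at most one. Also $Z=E$ if
\begin{equation}\label{box}
H(0)\ol z+(\ol\omega,\ol d)\preceq0 .
\end{equation}
Under \eqref{box}, $Z\preceq\ol z$, $Z$ is nonincreasing, and $Z$ solves \eqref{sys} with maximal data and $h_1=h_2=h$.
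\end{theorem}
\begin{proof}
(i) From any time $t_0$ on, $Z$ is a supersolution of every system considered in (b). So $Z$ is an invariant bound, by Lemma \ref{l2}. For minimality, it suffices to show that every invariant bound $U$ is a supersolution of \eqref{Z}.

Let $\sigma\in[t-h,t)$. Start at time $t$ with data $U$, maximal disturbances and the constant delay $h_2=t-\sigma$. This gives
\[
U_y(t)\succeq CU_x(t)+DU_y(\sigma)+\ol d .
\]
Applying this at times $t'\downarrow t$ with $\sigma=t$ shows that it also holds for $\sigma=t$. This is the required inequality for $U_y$.

Now let $t>0$, $\delta=t/N<h$ and $t_j=j\delta$. For $\sigma\in[t_{j+1}-h,t_j)$, start at $t_j$ with data $U$, maximal disturbances and $h_1(s)=\min\{s-\sigma,h\}$. By \eqref{low},
\[
U_x(t_{j+1})\succeq e^{A\delta}U_x(t_j)+\delta e^{-a\delta}\big(BU_y(\sigma)+\ol\omega\big).
\]
Take the supremum over $\sigma$ in each row, iterate in $j$, and let $N\to\infty$. Fatou's lemma yields
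\[
U_x(t)\succeq e^{At}\ol\psi+\int_0^te^{A(t-s)}\Big(\sup_{s-h<\sigma<s}\big(BU_y(\sigma)\big)+\ol\omega\Big)ds .
\]
By right-continuity, including $\sigma=s-h$ does not change the supremum. Including $\sigma=s$ changes it for only countably many $s$. Indeed, for a scalar function $u$ and a rational $c$, the points $s$ with $u(s)>c>\sup_{(s-h,s)}u$ are at least $h$ apart. Hence $U$ is a supersolution.

(ii) $Z$ is a supersolution for separate delays too. Conversely, fix $\varepsilon>0$. By right-continuity, each supremum in \eqref{Z} may be taken over $t$ and the rational points of $[t-h,t]$. In each row select the first of these points, in a fixed enumeration, that comes within $\varepsilon$ of the supremum. This defines separate Borel delays. For these delays, $Z$ solves \eqref{int} with disturbances within $\varepsilon$ of $(\ol\omega,\ol d)$. By linearity and Lemma \ref{l2}, the solution with disturbances exactly $(\ol\omega,\ol d)$ differs from $Z$ by $O(\varepsilon)$. Apply Lemma \ref{l3} and let $\varepsilon\to0$.

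(iii) The rows of a nonnegative matrix of rank at most one are nonnegative multiples of a single row. So in (ii) one selection serves all rows of $B$, and one serves all rows of $D$.

Under \eqref{box} we argue as in \cite{SZ}. Let $w$ be the solution with maximal data and $h_1=h_2=h$. The constant $\ol z$ is a supersolution, so $w\preceq\ol z$. Hence, for each $\sigma>0$, $w(\cdot+\sigma)$ is a subsolution of the same problem, and $w$ is nonincreasing. For $w$, the suprema in \eqref{max} are therefore attained at $t-h$. Thus $Z=w\preceq E$.
\end{proof}

\subsection{Two-sided bounds for positive CDDEs without disturbances}
With shared delays, the rows of \eqref{Z} may attain their suprema at different past times, so $Z$ may exceed $E$. We now bound the loss. Let $\gamma$ and $\kappa$ be the least numbers such that $G^2\preceq\gamma G$ and $F^2\preceq\kappa F$, and put
\begin{equation}\label{K}
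K=18\,a\gamma\kappa .
\end{equation}
These numbers depend only on $A,B,C,D$. We also use
\[
b_k=1-e^{-(k+1)ah},\qquad F_h=\sum_{k\ge0}b_kD^k=b_0F(I-e^{-ah}D)^{-1}.
\]

\begin{lemma}\label{l4}
We have $1/a\le\gamma\le\tr G$ and $1\le\kappa\le\tr F$. Moreover,
\begin{equation}\label{avg}
G\preceq\int_0^{2\gamma}\Big(2-\frac\tau\gamma\Big)e^{M\tau}d\tau,\qquad
F\preceq\sum_{k\ge0}c'_kD^k,\qquad F_h\preceq\sum_{k\ge0}c_kb_kD^k,
\end{equation}
where $c'_k=(2-\frac{k+1}{\kappa})_+$ and $c_k=(2-\frac{k+1}{2\kappa})_+$. The weights satisfy $\sum c'_k\le2\kappa$ and $1\le\sum c_k\le4\kappa$.
\end{lemma}
\begin{proof}
Let $V$ be $G$ or $F$, so that $-V^{-1}$ is Metzler and Hurwitz. We recall the path-product inequality $V_{ik}V_{kj}\le V_{ij}V_{kk}$ \cite{Wil}. It is an equality if $k\in\{i,j\}$. Otherwise, delete row and column $k$ of $V^{-1}$; the inverse of the remaining matrix is nonnegative and has entries $V_{ij}-V_{ik}V_{kj}/V_{kk}$. Summing over $k$ gives $V^2\preceq(\tr V)V$. The lower bounds on $\gamma$ and $\kappa$ follow from $G\succeq I/a$ and $F\succeq I$.

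Next,
\[
\int_0^\infty\Big(2-\frac\tau\gamma\Big)e^{M\tau}d\tau=2G-\frac{G^2}\gamma\succeq G,\qquad
\sum_{k\ge0}\Big(2-\frac{k+1}\kappa\Big)D^k=2F-\frac{F^2}\kappa\succeq F .
\]
By concavity, $b_j\ge b_k(j+1)/(k+1)$ for $j\le k$, so $(k+1)b_k\le2\sum_{j\le k}b_j$. Hence $\sum_k(k+1)b_kD^k\preceq2FF_h\preceq2\kappa F_h$, and
\[
\sum_{k\ge0}\Big(2-\frac{k+1}{2\kappa}\Big)b_kD^k\succeq F_h .
\]
Dropping the terms with negative weights gives \eqref{avg}. The sums of the weights are at most the corresponding integrals, and $c_0\ge3/2$.
\end{proof}

Let $S(t)(p,q)$ be the state at time $t$ of the undisturbed system with $h_1=h_2=h$, $x(0)=p$ and $y=q$ on $[-h,0)$. By Lemma \ref{l2}, $S(t)$ is a nonnegative matrix. For a vector $f=(f_x,f_y)\succeq0$, define
\begin{equation}\label{W}
p=G(af_x+BF_hf_y),\qquad q=Lp+Ff_y,\qquad W(t)=S(t)(p,q).
\end{equation}

\begin{theorem}\label{t2}
Assume \eqref{ass}, $\ol\omega=0$ and $\ol d=0$. Define $W$ by \eqref{W} with $f=\ol z$. Then, for all $t\ge0$,
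\begin{equation}\label{two}
E^\downarrow(t)\preceq Z^\downarrow(t)\preceq W(t)\preceq K\sup_{t\le s\le t+3\gamma}E(s).
\end{equation}
\end{theorem}
\begin{proof}
The first inequality follows from Theorem \ref{t1}. Put $r=\ol\psi+a^{-1}BF_h\ol\phi$. Then $p=aGr\succeq r$ and $Mp=-ar$.

\emph{Step 1: $Z\preceq(p,q)$.} For $t\ge-h$ let $\upsilon(t)=D^{\lfloor t/h\rfloor+1}F\ol\phi$. This function is nonincreasing and equals $F\ol\phi$ on $[-h,0)$. For $t\ge0$,
\[
\upsilon(t)=D\upsilon(t-h),\qquad \upsilon(t-h)=\sum_{k:\,(k+1)h>t}D^k\ol\phi .
\]
The term $D^k\ol\phi$ is present for a time $(k+1)h$. Therefore
\[
\xi(t):=e^{-at}\ol\psi+\int_0^te^{-a(t-s)}B\upsilon(s-h)\,ds\preceq\ol\psi+\sum_k\frac{b_k}{a}BD^k\ol\phi=r .
\]
Set $\tilde x=p-r+\xi\preceq p$ and $\tilde y=Lp+\upsilon\preceq q$. This pair dominates the initial data. Since $A+aI\succeq0$,
\[
A\tilde x+BLp\preceq(A+aI)p-a\tilde x+BLp=Mp+ar-a\xi=-a\xi .
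\]
Using also $L=C+DL$, we obtain
\begin{align*}
\dot{\tilde x}(t)&=-a\xi(t)+B\upsilon(t-h)\succeq A\tilde x(t)+B\tilde y(t-h),\\
\tilde y(t)&=Cp+D\tilde y(t-h)\succeq C\tilde x(t)+D\tilde y(t-h).
\end{align*}
As $\tilde y$ is nonincreasing, $(\tilde x,\tilde y)$ is a supersolution of \eqref{Z}.

\emph{Step 2: $Z^\downarrow\preceq W$.} Let $\sigma\ge0$. Restarting \eqref{Z} at time $\sigma$ and using Step 1 gives
\begin{align*}
X(t+\sigma)&\preceq e^{At}p+\int_0^te^{A(t-s)}BY^\downarrow(s-h)\,ds,\\
Y(t+\sigma)&\preceq CX^\downarrow(t)+DY^\downarrow(t-h).
\end{align*}
Also $Y^\downarrow\preceq q$ on $[-h,0)$. Taking suprema over $\sigma$ shows that $Z^\downarrow$ is a subsolution of the problem defining $W$.

It remains to prove the last inequality in \eqref{two}. Fix $t$ and put $\widehat E=\sup_{[t,t+3\gamma]}E$. Below, all solutions start from $(\ol\psi,\ol\phi)$ and have shared Borel delays. They are nonnegative, and they lie below $E$ by Lemma \ref{l3}.

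\emph{Step 3: storing $D^k\ol\phi$ in the history.} Put $\ell_k=\min\{kh,(\ln2)/a\}\le\gamma$. Let $\Sigma_0=\mathbb Q\cap(-h,0)$ and $\Sigma_k=\mathbb Q\cap(0,\ell_k)$ for $k\ge1$. For each fixed $k$, we define $h_2$ on $[0,\ell_k)$ so that, whatever $h_1$ is,
\begin{equation}\label{store}
y(\sigma)\succeq D^k\ol\phi\qquad\text{for all }\sigma\in\Sigma_k .
\end{equation}
For $k=0$ there is nothing to do. For $k\ge1$, enumerate $\Sigma_k$ and choose in turn numbers $\delta_\sigma\in(0,h)$ with
\[
\sigma-k\delta_\sigma<0<\sigma-(k-1)\delta_\sigma .
\]
Since $0<\sigma<kh$, the possible choices form a nonempty open interval. Excluding countably many of them, we can make the points $\sigma-i\delta_\sigma$, $1\le i<k$, irrational and different from all points used before. Set $h_2=\delta_\sigma$ at the points $\sigma-i\delta_\sigma$, $0\le i<k$, and $h_2=0$ elsewhere. Applying $y(s)\succeq Dy(s-h_2(s))$ exactly $k$ times gives \eqref{store}.

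The interval $[s-h,s]$ meets $\Sigma_k$ for $0<s<\ell_k+h$, and also for $s=0$ if $k=0$. Let $g(s)$ be the first point of $\Sigma_k$, in a fixed enumeration, that lies in this interval. The function $g$ is Borel.

\emph{Step 4: two ways to use the stored values.} First, take $h_1=0$ and $h_2$ as in Step 3 on $[0,\ell_k)$. Let both delays equal $s-g(s)$ on $[\ell_k,\ell_k+h)$, and $h$ afterwards. By \eqref{store}, $z(\ell_k+\cdot)$, with its history replaced by $D^k\ol\phi$, is a supersolution of the constant-delay problem with data $(0,D^k\ol\phi)$. Hence
\begin{equation}\label{one}
S(t)(0,D^k\ol\phi)\preceq E(t+\ell_k)\preceq\widehat E .
\end{equation}

Second, extend the delay $h_2$ of Step 3 by zero to $[0,\ell_{k+1})$, and take $h_1(0)=0$ and $h_1(s)=s-g(s)$ on $(0,\ell_{k+1})$. This is possible because $\ell_{k+1}\le\ell_k+h$. By \eqref{low} and \eqref{store},
\[
x(\ell_{k+1})\succeq e^{-a\ell_{k+1}}\ol\psi+\frac{1-e^{-a\ell_{k+1}}}{a}BD^k\ol\phi\succeq\frac{r_k}2,
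\qquad r_k:=\ol\psi+\frac{b_k}aBD^k\ol\phi .
\]
Let $0\le\tau\le2\gamma$ and $T=\ell_{k+1}+\tau$. For $s\ge\ell_{k+1}$ let both delays equal $\min\{(s-T)_+,h\}$. On $[\ell_{k+1},T]$ we have $y=Lx$ and $\dot x=Mx$, so $x(T)\succeq e^{M\tau}r_k/2$. On $[T,T+h]$ the delayed value is frozen at $y(T)=Lx(T)$, and afterwards the delay is $h$. Writing $Ju=(u,Lu)$, we get $z(T+t)=S(t)Jx(T)$ by uniqueness. Since $T\le3\gamma$,
\begin{equation}\label{second}
S(t)Je^{M\tau}r_k\preceq2\widehat E\qquad(k\ge0,\ 0\le\tau\le2\gamma).
\end{equation}

\emph{Step 5: averaging.} By Lemma \ref{l4}, $r\preceq\sum_kc_kr_k$, and so
\[
p=aGr\preceq a\sum_kc_k\int_0^{2\gamma}\Big(2-\frac\tau\gamma\Big)e^{M\tau}r_k\,d\tau .
\]
The matrix $S(t)J$ is nonnegative, so \eqref{second} gives $S(t)Jp\preceq a\cdot4\kappa\cdot2\gamma\cdot2\widehat E$. Likewise, \eqref{avg} and \eqref{one} give $S(t)(0,F\ol\phi)\preceq2\kappa\widehat E$. Since $(p,q)=Jp+(0,F\ol\phi)$ and $a\gamma\ge1$, we conclude that $W(t)\preceq18a\gamma\kappa\,\widehat E$.
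\end{proof}

We next find the decay order of $W$. The answer is a delay analogue of Rothblum's index theorem for nonnegative matrices \cite{Rot}.

On the vertices $1,\dots,n+m$, draw an arc $j\to i$ if $i\ne j$ and $H_{ij}(0)>0$. Retain only the support of $f$ and the vertices reachable from it. A \emph{class} is a strongly connected component $\cC$ of the retained graph, and $H_\cC$ is the corresponding principal submatrix. If $\cC$ is a single $y$-coordinate whose diagonal entry in $D$ is zero, put $\alpha_\cC=\infty$. Otherwise $s(H_\cC(\alpha))$ increases strictly from a negative value at $\alpha=0$ to infinity, and we let $\alpha_\cC$ be its zero.

For a retained vertex $i$, let $\alpha_i$ be the least $\alpha_\cC$ among the classes from which $i$ can be reached, including its own. Let $\nu_i$ be the largest number of classes with $\alpha_\cC=\alpha_i$ on one path ending at $i$. For the other vertices put $\alpha_i=\infty$.

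\begin{lemma}\label{l5}
If $\alpha_i<\infty$, then $W_i(t)\asymp t^{\nu_i-1}e^{-\alpha_it}$. If $\alpha_i=\infty$, then $W_i(t)=0$ for all large $t$.
\end{lemma}
\begin{proof}
Let $v=-H(0)^{-1}(af_x,f_y)$. This is the vector $(p,q)$ of \eqref{W} with $F_h$ replaced by $F$. Since $b_0F\preceq F_h\preceq F$, the function $w(t)=S(t)v$ satisfies $b_0w\preceq W\preceq w$, and it suffices to treat $w$. The vector $v$ is positive exactly at the retained vertices, and $H(0)v\preceq0$ gives $w\preceq v$. So $w$ vanishes at the other vertices.

We use induction over the classes, taking predecessors first. The block $w_\cC$ solves its own constant-delay subsystem, to which Lemma \ref{l2} applies, with a nonnegative input from preceding classes. By the induction hypothesis, this input either vanishes eventually, or eventually lies between $bt^ke^{-\lambda t}$ and $b't^ke^{-\lambda t}$ for some nonzero vectors $b,b'\succeq0$. Here $\lambda$ is the least $\alpha_j$ among the vertices $j\notin\cC$ with an arc into $\cC$, and $k+1$ is the largest $\nu_j$ among those with $\alpha_j=\lambda$. If $\alpha_\cC=\infty$, then $w_\cC$ equals its input and the claim follows.

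Let $\alpha_\cC<\infty$, and let $u\succ0$ be a null vector of $H_\cC(\alpha_\cC)$. Then $ue^{-\alpha_\cC t}$ solves the subsystem without input. Since $v_\cC\succ0$, comparison gives
\begin{equation}\label{pos}
w_\cC(t)\succeq c\,ue^{-\alpha_\cC t}\quad(t\ge0)\qquad\text{for some }c>0 .
\end{equation}
The function $-H_\cC(\alpha)^{-1}be^{-\alpha t}$ solves the subsystem with input $be^{-\alpha t}$, and it is meromorphic in $\alpha$. Therefore
\[
\Phi_b(t)=\Res_{\alpha=\lambda}\frac{(-1)^kk!\,e^{-\alpha t}}{(\alpha-\lambda)^{k+1}}\big(-H_\cC(\alpha)\big)^{-1}b
\]
solves it with input $bt^ke^{-\lambda t}$. This is a vector polynomial times $e^{-\lambda t}$.

If $\lambda<\alpha_\cC$, the leading term of the polynomial is $-H_\cC(\lambda)^{-1}b\,t^k$. Its coefficient is strictly positive, by irreducibility. If $\lambda=\alpha_\cC$, the Perron root of $H_\cC(\alpha)$ is a simple eigenvalue with positive derivative at $\lambda$, because $H'_\cC(\lambda)$ is nonnegative and nonzero. Its spectral projection is strictly positive. So $-H_\cC(\alpha)^{-1}=P/(\lambda-\alpha)+O(1)$ with $P\succ0$, and the leading term is $Pb\,t^{k+1}/(k+1)$.

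In both cases $\Phi_b$ and $\Phi_{b'}$ are strictly positive on some late interval of length $h$, beyond which the input bounds hold. By \eqref{pos}, a small multiple of $\Phi_b$ lies below $w_\cC$ on that interval, and a large multiple of $\Phi_{b'}$ lies above it. By Lemma \ref{l2}, these inequalities persist. Each component of $w_\cC$ therefore has order $t^ke^{-\lambda t}$ in the first case and $t^{k+1}e^{-\lambda t}$ in the second.

If $\lambda>\alpha_\cC$, compare $w_\cC$ with $\Phi_{b'}+c'ue^{-\alpha_\cC t}$ for large $c'$. If the input vanishes eventually, omit $\Phi_{b'}$. Together with \eqref{pos}, this gives the order $e^{-\alpha_\cC t}$. In every case the order agrees with the definition of $\alpha_i$ and $\nu_i$.
\end{proof}

\subsection{Two-sided bounds for positive CDDEs with bounded disturbances}
We now transfer these estimates to the perturbed system.

\begin{theorem}\label{t3}
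Assume \eqref{ass}. Set $z_*=-H(0)^{-1}(\ol\omega,\ol d)$ and $f=(\ol z-z_*)_+$. Define $Z$, $K$ and $W$ by \eqref{Z}, \eqref{K} and \eqref{W}.

(i) Every admissible solution satisfies $z(t)\preceq Z(t)\preceq Z^\downarrow(t)\preceq z_*+W(t)$ for all $t\ge0$.

(ii) Every nonincreasing state bound $U$ satisfies $z_*+W\preceq(K+1)U$.

(iii) If $\ol z\succeq z_*$, then
\begin{equation}\label{main}
E^\downarrow(t)-z_*\preceq Z^\downarrow(t)-z_*\preceq W(t)\preceq K\sup_{t\le s\le t+3\gamma}\big(E(s)-z_*\big),\qquad t\ge0 .
\end{equation}
In particular, $Z-z_*\preceq K(U-z_*)$ for every nonincreasing state bound $U$.

(iv) If $\ol z\succeq z_*$ and $\alpha_i<\infty$, then
\[
E_i^\downarrow(t)-z_{*i}\ \asymp\ Z_i^\downarrow(t)-z_{*i}\ \asymp\ t^{\nu_i-1}e^{-\alpha_it}.
\]
If $\ol z\succeq z_*$ and $\alpha_i=\infty$, both differences vanish for large $t$.
\end{theorem}
\begin{proof}
Let $E^0$ and $Z^0$ be the functions $E$ and $Z$ of the undisturbed system with initial bound $f$.

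(i) The difference $Z-z_*$ solves the undisturbed system with maxima, with initial data $\ol z-z_*\preceq f$. So $Z-z_*\preceq Z^0$. Apply Theorems \ref{t1} and \ref{t2}.

(ii) With zero delays and maximal disturbances, the solution tends to $z_*$, because $M$ is Hurwitz. As $U$ is nonincreasing, $U\succeq z_*$. Since $f\preceq\ol z$, we also have $U\succeq E\succeq E^0$. Theorem \ref{t2} then gives $W\preceq KU$. Add the two inequalities.

(iii) For fixed delays, the largest solution is the one with maximal data. It equals $z_*$ plus the undisturbed solution starting from $f=\ol z-z_*$. Hence $E=z_*+E^0$. Likewise $Z=z_*+Z^0$, and \eqref{main} is \eqref{two}.

(iv) By \eqref{main}, both differences lie between $W_i/K$ and $W_i$. Apply Lemma \ref{l5}.
\end{proof}

\begin{remark}\label{r1}
Suppose that $v\succeq\ol z$ satisfies \eqref{box} in place of $\ol z$. By Lemma \ref{l2} and Theorem \ref{t1}(iii),
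\begin{equation}\label{dom}
Z(t)\preceq z_*+S(t)(v-z_*),
\end{equation}
and the right side is a trajectory starting from $v$. So $Z$ lies below every estimate that is valid for all initial data under $v$. The staircase of \cite[Theorem 3(i)]{NL} is proved by enlarging the data to such a $v$. The weighted maximum-norm estimates for linear positive systems in \cite{FCJ} are also of this kind. Thus $Z$ exceeds neither at any time.

Theorem \ref{t3} also recovers the optimality statements of \cite{NL}. Since $W\to0$ and one solution tends to $z_*$, both $E$ and $Z$ tend to $z_*$. For $\ol z=z_*$ we get $Z\equiv z_*$, and every constant invariant bound dominates $z_*$.
\end{remark}

The computation is summarized below. The vector $v$ in Step 2 dominates $\ol z$, by \eqref{low} and $F\succeq I$, and it satisfies \eqref{box}. The contraction of Lemma \ref{l2} is monotone. Hence every iterate in Step 3 is a state bound, and the iterates converge to $Z$ geometrically, uniformly in time.

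\begin{center}\small
\begin{tabular}{p{0.92\textwidth}}
\hline
\textbf{Algorithm 1} State bound with an optimality guarantee\\
\hline
\emph{Step 1:} Compute $z_*$, $f$, $F$, $G$, $\gamma$, $\kappa$ and $K$.\\
\emph{Step 2:} Set $v=z_*-H(0)^{-1}(af_x,f_y)$.\\
\emph{Step 3:} Starting from the constant $v$, iterate the integral form of \eqref{Z}.\\
\emph{Step 4:} Find the classes and their roots $\alpha_\cC$, and read off $\alpha_i$ and $\nu_i$.\\
\hline
\end{tabular}
\end{center}

\subsection{Limits of further improvement}
We show that the product $a\gamma\kappa$ is unavoidable for invariant bounds, and that efficient methods of any kind must lose a factor depending on the system.

For the second statement we use the following consequence of the PCP and parallel repetition theorems \cite{ALMSS,Raz}. For every $\varepsilon>0$ there is an integer $Q$ for which this problem is NP-hard: given constraints, each on two distinct variables with values in $\{0,\dots,Q-1\}$, distinguish the case where all can be satisfied from the case where no assignment satisfies more than a fraction $\varepsilon$. The encoding by prime cycles comes from \cite{SM,BlP}. Related hardness results for peaks of general delay-free linear systems appear in \cite{MSS,Peak}.

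\begin{theorem}\label{t4}
(i) For all $\varepsilon,\delta\in(0,\frac12]$ there is an undisturbed system satisfying \eqref{ass}, with $n=1$, $m=3$, $a\gamma=1/\varepsilon$ and $1/\delta\le\kappa\le2/\delta$, for which
\[
Z_1(h)>\frac{a\gamma\kappa}{13}\,\sup_{t\ge0}E_1(t).
\]

(ii) Fix $c\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given an index $i$ and an undisturbed system with rational data satisfying \eqref{ass} and $h=1$, returns a number between $E_i(\frac12)$ and $c\sup_tE_i(t)$.
\end{theorem}
\begin{proof}
(i) Take $h=1/\varepsilon$, $\ol\psi=0$, $\ol\phi=(0,0,1)$ and
\[
A=-1,\quad B=\begin{bmatrix}1&0&0\end{bmatrix},\quad
C=\begin{bmatrix}\delta(1-\varepsilon)\\0\\0\end{bmatrix},\quad
D=\begin{bmatrix}1-\delta&\varepsilon\delta&0\\0&0&1\\0&0&0\end{bmatrix}.
\]
Then $a=1$, $M=-\varepsilon$, $\gamma=1/\varepsilon$ and $1/\delta=F_{11}\le\kappa\le\tr F\le2/\delta$.

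On $[0,h)$ we have $Y_2=1$. Taking $s=t$ in the suprema of \eqref{Z} gives $Y_1\ge(1-\varepsilon)X+\varepsilon$, and then $\dot X\ge\varepsilon(1-X)$. Thus $X(h)\ge1-e^{-1}$.

Now take an admissible solution and put $\hat x=\sup x$, so that $\hat x\le\sup y_1$. For $t\ge0$ let $t_0=t$ and $t_{k+1}=t_k-h_2(t_k)$. Let $l\le\infty$ be the first index with $t_l<0$. Then
\[
y_1(t)=\sum_{k<l}(1-\delta)^k\big(\delta(1-\varepsilon)x(t_k)+\varepsilon\delta\,y_2(t_{k+1})\big).
\]
Here $y_2(t_{k+1})\le1$, and it vanishes unless $k=l-2$. With $\theta=(1-\delta)^l$ we obtain
\[
y_1(t)\le(1-\theta)(1-\varepsilon)\hat x+4\theta\varepsilon\delta\le\max\{(1-\varepsilon)\hat x,\,4\varepsilon\delta\}.
\]
Hence $\hat x\le4\varepsilon\delta\le8/(a\gamma\kappa)$. Since $1-e^{-1}>8/13$, the claim follows.

(ii) Take an instance of the constraint problem with $\varepsilon=1/(4c)$. Assign to the variables $u$ the smallest distinct primes $\pi_u\ge Q$, and let $N$ be their product. Index $y$ by a symbol $*$ and by the pairs $(e,j)$, where $e$ is a constraint on variables $u,v$ and $j$ is a residue modulo $\pi_u\pi_v$. Define a row-stochastic matrix $\Pi$ by
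\[
(\Pi y)_{(e,j)}=y_{(e,j+1)},\qquad (\Pi y)_*=\text{the mean of }y_{(e,0)}\text{ over all }e .
\]
Put $\ol\phi_{(e,j)}=1$ if $(j\bmod\pi_u,\,j\bmod\pi_v)$ is a pair of values satisfying $e$. All other entries of $\ol\phi$ are zero. Take $A=-1$, $B=0$, $C=0$, $\ol\psi=0$ and $D=(1-\frac1{2N})\Pi$. These data satisfy \eqref{ass} and can be written down in polynomial time.

Following the delay backwards shows that each value $y(t)$ is either zero or at most $D^{k+1}\ol\phi$ for some $k\ge0$. At $t=\frac12$, each $D^{k+1}\ol\phi$ is attained with a suitable constant delay. Hence, for the index $i$ of the coordinate $*$,
\[
E_i(\tfrac12)=\sup_tE_i(t)=\sup_{k\ge0}\Big(1-\frac1{2N}\Big)^{k+1}(\Pi^{k+1}\ol\phi)_* .
\]
The last factor is the fraction of constraints satisfied by $u\mapsto k\bmod\pi_u$, where residues $\ge Q$ satisfy nothing. If the instance is satisfiable, the Chinese remainder theorem gives $k<N$ for which this fraction is $1$. Then $E_i(\frac12)\ge(1-\frac1{2N})^N\ge\frac12$. In the other case $c\sup_tE_i(t)\le\frac14$. The algorithm would distinguish the two cases.
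\end{proof}

In these hard instances $\kappa\ge\rho(F)=2N$ is exponentially large, which is consistent with Theorem \ref{t3}.

\section{Numerical example}
\begin{example}
We use the data of \cite[Example 1]{NL}:
\begin{gather*}
A=\begin{bmatrix}-2.5&0.3&0\\0.5&-2&0.1\\0.4&0.6&-3\end{bmatrix},\qquad
B=\begin{bmatrix}0.2&0.1\\0.5&0.3\\0&0.4\end{bmatrix},\\
C=\begin{bmatrix}0.3&0.4&0.1\\0.2&0.2&0\end{bmatrix},\qquad
D=\begin{bmatrix}0.6&0.3\\0.1&0.2\end{bmatrix},
\end{gather*}
with $h=2$, $\ol\omega=(0.5,0.3,0.1)$, $\ol d=(0.3,0.1)$ and $\ol z=(2,5,3,15,5)$. Here
\[
z_*\approx(0.7249,\ 1.4756,\ 0.5780,\ 3.7739,\ 1.1469)\preceq\ol z .
\]
The vector $v=(2.25,5.37,3,15,5)\succeq\ol z$ satisfies
\[
H(0)v+(\ol\omega,\ol d)=-(0.014,\ 0.015,\ 2.778,\ 1.077,\ 0.876).
\]
By Remark \ref{r1} and the second equation of \eqref{Z},
\[
Z(t)\preceq(2.25,\ 5.37,\ 3,\ 13.93,\ 4.13)\qquad\text{for all }t\ge0 .
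\]
The staircase in \cite{NL} starts at about $(3.12,6.99,3,16.94,5.79)$.

The graph is strongly connected, so all $\nu_i=1$. The common rate solves
\[
e^{2\alpha}\rho\big(D+C(-A-\alpha I)^{-1}B\big)=1,
\]
which gives $\alpha\approx0.0647$. The staircase has rate $-\frac12\ln0.9293\approx0.0367$. By Theorem \ref{t3}(iv), it overestimates the worst transient by a factor growing like $e^{0.028t}$.

The factor $K$ is a worst-case guarantee, and here the loss is much smaller. Indeed $v-z_*\preceq1.2(\ol z-z_*)$, and $z_*+S(t)(\ol z-z_*)$ is an admissible trajectory. So \eqref{dom} yields
\[
E(t)-z_*\preceq Z(t)-z_*\preceq1.2\,\big(E(t)-z_*\big)\qquad\text{for all }t\ge0 .
\]
\end{example}

\section{Conclusion}
We have found the smallest invariant bound of stable linear positive CDDEs with bounded delays and disturbances. When the initial bounds dominate the ultimate bound, no nonincreasing bound improves its transient part by more than the factor $K=18a\gamma\kappa$, and the decay order of the smallest nonincreasing bound is determined in every component. The factor is sharp up to an absolute constant in the worst case, and approximating the smallest bound within any fixed factor is NP-hard. The lower estimate uses delays that may vanish and may vary arbitrarily fast; delays with a positive lower bound or a bounded derivative are not covered by it.

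\end{document}
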